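# Recovering transients of unlimited amplitude from noisy modulo samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Modulo sampling is meant for signals that are too large for a sensor, yet its guarantees under noise assume a bound on the signal. We determine when this bound can be dropped for transients, that is, sums of damped oscillations, sampled on a regular grid with Gaussian noise of any fixed variance. Let $R$ be the total damping per sample and $C$ the Shannon capacity of the modulo 1 noise channel. If the moduli of the poles avoid a fixed set of Hausdorff dimension zero, then recovery with an error independent of the amplitude is possible if and only if $R<C$. A windowed likelihood method achieves this in polynomial time. It also recovers a Hölder function hidden under the transient at the optimal uniform rate, although the transient may be exponentially large in the number of samples. For unknown simple poles with strongly excited modes, the threshold is $2R=C$.

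## I. Introduction

A self-reset converter stores its input modulo 1, so no input can saturate it. Without noise this works at every amplitude: modulo samples at any rate above Nyquist determine a bandlimited signal of finite energy [4], [5].

With noise, the available guarantees limit the size of the signal. Fanuel and Tyagi [1], following [2], [3], allow Gaussian noise of any variance and obtain the optimal rate for Hölder functions, but they assume bounded derivatives. At a fixed sampling rate, the noise tolerated in [4], [6] shrinks as the amplitude grows. For bandlimited signals some restriction is unavoidable: Romero and Shafkulovska [7] proved that, without an a priori bound, unfolding is unstable at every uniform rate.

Can a fixed sampling rate, then, ever handle both a fixed noise level and an unlimited amplitude? We show that it can for the free response of a stable linear system, such as the ringing that follows a strong pulse, and we find the exact rate. Suppose the modes are $e^{-\lambda_1t},\dots,e^{-\lambda_kt}$. Outside a set of rates of dimension zero, the necessary and sufficient condition is
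$$\text{samples per unit time}\;>\;\frac{\operatorname{Re}\lambda_1+\dots+\operatorname{Re}\lambda_k}{C}.$$
Neither the amplitudes nor the frequencies enter. The same inequality governs state estimation over a noisy channel when the sensor may use an arbitrary error-correcting code [8]. Here the sensor only folds its input.

## II. Problem setup

We observe
$$y_i=\big(v_i+g(i/n)+\eta_i\big)\bmod 1,\qquad i=1,\dots,n,\tag{II.1}$$
with i.i.d. $\eta_i\sim\mathcal N(0,\sigma^2)$ and $\sigma>0$ known. The background $g$ belongs to the class $\mathcal G$ of [1]. That is, $g^{(l)}$ is $\alpha$-Hölder on $[0,1]$ with constant $M$, and $\|g^{(j)}\|_\infty\le\kappa$ for $0\le j\le l$. Put $\beta=l+\alpha$. The model of [1] is the case $v=0$.

**Definition 1.** Let $\chi$ be a real monic polynomial of degree $k\ge1$ whose roots $z_1,\dots,z_k$, the *poles*, satisfy $0<|z_m|<1$. With the shift $(Sv)_i=v_{i+1}$, set
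$$\mathcal V(\chi)=\{v\in\mathbb R^{\mathbb Z}:\chi(S)v=0\},\qquad R=R(\chi)=\sum_{m=1}^k\log\frac1{|z_m|}.$$
The class $\mathcal V_n(\chi)$ consists of those $v\in\mathcal V(\chi)$ with $|v_i|\le1$ for all $i>n$.

Thus we assume only that the record lasts until the transient has died out. Repeated and complex poles are allowed. A sampling period $\Delta$ gives $z_m=e^{-\lambda_m\Delta}$.

**Definition 2.** *Stable recovery* is possible for $\chi$ if there are estimators $\widehat v$ with
$$\lim_{t\to\infty}\ \limsup_{n\to\infty}\ \sup_{v\in\mathcal V_n(\chi),\,g\in\mathcal G}\mathbb P\Big(\max_{1\le i\le n}|\widehat v_i-v_i|>t\Big)=0.$$

Let $p$ be the density of $\eta_i\bmod1$ on $\mathbb T=\mathbb R/\mathbb Z$. The capacity of the additive channel on $\mathbb T$ with this noise is
$$C=C(p)=\int_{\mathbb T}p\log p>0.$$

Our method has three stages.

1. **Denoise.** On a short window, maximize the likelihood. This finds the signal modulo 1 in mean square.
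2. **Unwrap.** An arithmetic property of the poles forces the fitted transient to be close to $v$ on the later half of the window. The window then moves backwards in time.
3. **Recover $g$.** Subtract $\widehat v$ and apply the method of [1].

*Our goal.* We show that for generic poles, stable recovery is possible exactly when $R<C$ (Theorem 2). We then show that not knowing the poles doubles the critical sampling rate (Theorem 3).

The plan of the proof comes from the work of Hochman [9] and Shmerkin [10] on Bernoulli convolutions; see also the recent paper [11]. There, exponential separation gives an entropy estimate, which is strengthened by the Erdős–Kahane argument [12] after setting aside a small fraction of the terms. Those theorems concern random sums, and we do not use them. Our entropy estimate comes from the tail events of the observations, through a chain rule in the spirit of Kaimanovich and Vershik [13].

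*Notations.* We write $[n]=\{1,\dots,n\}$, and $\|w\|$ for the distance from $w$ to $\mathbb Z$. For a recurrence of order $d$, the size of the state after time $r$ is $|u|_r=\max_{1\le j\le d}|u_{r+j}|$. Polynomials are compared in the maximum norm of their coefficients. Mutual information is $I(\cdot\,;\cdot)$, and logarithms are natural. The positive constants $c,K$, and those in $O(\cdot)$ and $\lesssim$, may change from line to line. They never depend on $n$, on window lengths or on amplitudes.

## III. Denoising modulo samples via maximum likelihood

In this section $p$ may be any positive Lipschitz density on $\mathbb T$ with first Fourier coefficient $\widehat p(1)\neq0$. A candidate that differs from the truth by $w$ has, on an index set $J$, the log-likelihood ratio
$$\mathcal L_J(w)=\sum_{i\in J}\log\frac{p(\eta_i-w_i)}{p(\eta_i)}.$$
Since $\log p$ is Lipschitz, $|\mathcal L_J(w)-\mathcal L_J(w')|\lesssim\sum_{i\in J}\|w_i-w_i'\|$. Moreover,
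$$\mathbb E\,e^{\mathcal L_{\{i\}}(w)/2}\le1-\tfrac18\|p-p(\cdot-w_i)\|_{L^1}^2\le1-c_0\|w_i\|^2,\qquad c_0=2|\widehat p(1)|^2.\tag{III.1}$$
The second inequality follows by comparing first Fourier coefficients. Proofs not given in the text are in the appendices.

### A. Preliminaries

The first lemma collects the arithmetic we need. Part (a) is exponential separation as in [9]. Part (b) is a form of the Erdős–Kahane argument that is uniform over recurrences.

**Lemma 1.** There is a set $E\subset(0,1)$ of Hausdorff dimension zero with the following properties. Let $Z\subset\mathbb C$ be finite, with $|z|\in(0,1)\setminus E$ for all $z\in Z$, and let $d,B\in\mathbb N$.

(a) There is $K$ such that, for all large $N$, every nonzero integer polynomial $P$ of degree less than $N$ with coefficients bounded by $B$ satisfies $|P(1/z)|\ge e^{-KN}$ for $z\in Z$.

(b) Let $\mathcal Q$ be the set of real polynomials $Q$ of degree at most $d$ with $Q(0)=1$ and coefficients bounded by $B$. For each $\epsilon>0$ there is $\delta>0$ such that the following holds for all large $N$. Suppose a real sequence $u$ is annihilated by a member of $\mathcal Q$, with $|u|_N\le B$ and $\sum_{i\in[N]}\|u_i\|^2\le\delta N$. Then some $Q\in\mathcal Q$ satisfies
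$$|(Q(S)u)_i|\le1+dB\quad(i\in[N]),\qquad|Q(z)|\ge e^{-\epsilon N}\quad(z\in Z).$$

We call $\chi$ *generic* if no pole has its modulus in $E$. This condition does not involve the noise. For fixed $\lambda_m$, it holds for all $\Delta$ outside a set of dimension zero.

### B. Analysis

We first read the transient backwards. Let $V$ be the space of sequences $x_j=v_{-j}$ with $v\in\mathcal V(\chi)$, and let $T$ be the shift on $V$. Its eigenvalues are $1/z_m$, and $|\det T|=e^R$. Fix a Euclidean structure on $V$, take i.i.d. standard Gaussian vectors $W_0,W_1,\dots$ in $V$, and put $X=\sum_{t\ge0}T^{-t}W_t$.

**Proposition 1.** Let $\chi$ be generic with $R<C$, and let $Y_j=(x_j+\eta_j)\bmod1$ for $j\ge0$.

(i) There is a Borel map $\Psi$ such that, for every $x\in V$, $\Psi(Y)=x$ almost surely.

(ii) If $x=X$, independent of the noise, then $I(X;Y_0,\dots,Y_{N-1})=RN+o(N)$.

This is the main step of the paper. It leads to a denoising bound that is uniform over candidates.

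**Lemma 2.** Let $\chi$ be generic with $R<C$, and let $\delta>0$. There is $c>0$ such that, for all large $L$, the following holds with probability at least $1-e^{-cL}$. For all $\omega\in\mathbb T$ and all $u\in\mathcal V(\chi)$ with $|u|_L\le2$,
$$\sum_{i\in[L]}\|u_i+\omega\|^2\ge\delta L\quad\Longrightarrow\quad\mathcal L_{[L]}(u+\omega)\le-cL.$$

Lemma 1(b) turns closeness modulo 1 into closeness of the real values.

**Theorem 1.** Let $\chi$ be generic with $R<C$. There is $c>0$ such that, for all large $L$, with probability at least $1-e^{-cL}$,
$$\mathcal L_{[L]}(u+\omega)\le-cL$$
for all $\omega\in\mathbb T$ and all $u\in\mathcal V(\chi)$ with $|u|_L\le2$ and $|u|_{\lfloor L/2\rfloor}>1/2$.

*Proof.* Fix $\varrho$ with $\max_m|z_m|<\varrho<1$, and $\epsilon>0$ with $e^{k\epsilon}\varrho^{1/2}<1$. Suppose that $|u|_L\le2$ and $\sum_{i\in[L]}\|u_i+\omega\|^2<\delta L$. Then $w=(S-1)u$ satisfies $|w|_L=O(1)$ and $\sum_{i\in[L]}\|w_i\|^2\le4\delta L+1$.

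For small $\delta$, Lemma 1(b) gives $Q$ with $|Q(S)w|_0=O(1)$ and $|Q(z_m)|\ge e^{-\epsilon L}$. On $\mathcal V(\chi)$, the operator $Q(S)(S-1)$ has bounded norm and determinant $\prod_mQ(z_m)(z_m-1)$. Cramer's rule gives $|u|_0\lesssim e^{k\epsilon L}$. Hence $|u|_{\lfloor L/2\rfloor}\lesssim\varrho^{L/2}e^{k\epsilon L}$, which tends to zero.

So for large $L$, every pair $(u,\omega)$ in the statement satisfies the hypothesis of Lemma 2. ∎

## IV. Error rates for recovering $v$ and $g$

**Algorithm 1.** *Input:* the samples, a class $\mathcal F$ of sequences containing $0$, an order $d$, and a window length $\bar L$.

1. Set $r=n$ and $\widehat v=0$.
2. While $r\ge1$, put $L=\min\{r,\bar L\}$ and do the following.
   - Among $(v',\omega)\in\mathcal F\times\mathbb T$ with $|v'-\widehat v|_r\le1$, maximize $\sum_{r-L<i\le r}\log p(y_i-v_i'-\omega)$ to within an additive error of 1.
   - Replace $\widehat v$ by the selected $v'$, and $r$ by $r-\lceil L/2\rceil$.
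3. Apply the algorithm of [1] to $(y_i-\widehat v_i)\bmod1$ to obtain $\widehat g$.

The next lemma allows a slightly misspecified recurrence, which will be needed for unknown poles. It holds for every density $p$ as in Section III.

**Lemma 3.** Let $\chi_*$ be generic of degree $d$, with $R(\chi_*)<C$ and all poles of modulus less than $\varrho<1$. There are $c,K,K_0$ such that the following holds for large $n$, for $K_0\log n\le\bar L\le\log^2n$, and for $t\ge1$. On an event of probability at least $1-K(t^{-c}+n^{-2})$, which depends only on the noise,
$$|\widehat v_i-v_i|\le t\varrho^i\qquad\text{for all }i\ge1.\tag{IV.1}$$
This holds for every $g\in\mathcal G$ and every $v\in\mathcal F$ with $|v|_n\le1$, provided that each difference of two members of $\mathcal F$ is annihilated by a monic polynomial of degree $d$ within $e^{-\log^3n}$ of $\chi_*$.

For the last stage we use the following result. Put $\delta_n=(\log n/n)^{\beta/(2\beta+1)}$ and $\iota^2=-1$.

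**Fact 1** ([1, Theorems 1 and 2, Appendix A]). The local polynomial estimator of [1], with bandwidth $b\asymp(\log n/n)^{1/(2\beta+1)}$, has the form $\widetilde h(x)=\sum_iW^*_{ni}(x)e^{2\pi\iota y_i}$ with $|W^*_{ni}|\lesssim1/(nb)$. If $v=0$ and $n$ is large, then with probability at least $1-4/n$,
$$\max_{i\in[n]}\big|e^{2\pi^2\sigma^2}\widetilde h(i/n)-e^{2\pi\iota g(i/n)}\big|\lesssim\delta_n.$$
A bound of this form implies deterministically that, for some integer $q^*$,
$$\|\widehat g+q^*-g\|_\infty\lesssim\delta_n.\tag{IV.2}$$

*Main result.* We return to Gaussian noise, and fix $\varrho$ with $\max_m|z_m|<\varrho<1$.

**Theorem 2.** For generic $\chi$ and every $\sigma>0$, stable recovery is possible if and only if $R<C$. More precisely:

(i) Let $\chi$ be generic with $R<C$. Run Algorithm 1 with $\mathcal F=\mathcal V(\chi)$, $d=k$ and $\bar L=\lceil K_0\log n\rceil$. For large $n$, uniformly over $v\in\mathcal V_n(\chi)$ and $g\in\mathcal G$:

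- (IV.1) holds with probability at least $1-K(t^{-c}+n^{-2})$, for each $t\ge1$;
- (IV.2) holds with probability at least $1-5/n$;
- the algorithm uses $n^{O(1)}$ arithmetic operations and evaluations of $\log p$.

(ii) Let $R\ge C$, with $\chi$ generic or not, and let $g=0$. For any estimators and any fixed $t$,
$$\liminf_{n\to\infty}\sup_{v\in\mathcal V_n(\chi)}\mathbb P\Big(\max_{i\in[n]}|\widehat v_i-v_i|>t\Big)\ge\tfrac12.$$
If $R>C$, the limit is 1, even for $t=e^{an}$ with $0<a<(R-C)/k$.

*Proof of (i).* Lemma 3 with $\chi_*=\chi$ gives (IV.1). Take $t=n^{2/c}$ there. With probability $1-O(n^{-2})$, we get $\sum_{i\in[n]}\|\widehat v_i-v_i\|=O(\log n)$. The residual transient therefore changes $\widetilde h$ by $O(\log n/(nb))=O(\delta_n^2)$, and Fact 1 gives (IV.2).

In each of the at most $n$ windows, the search is over the state of $v'-\widehat v$ in $[-1,1]^k$ and over $\omega$. The objective is $e^{O(L)}$-Lipschitz in these variables, so a grid of $n^{O(1)}$ points suffices. ∎

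The rate $\delta_n$ is optimal even without the transient and without the modulo operation; see [1].

*Unknown poles.* A weak mode could now be exchanged for an invisible one, such as $2^{n-i}$, so we ask that all modes be strong. For $\chi$ with distinct poles and $a>0$, let $\mathcal V_n^a(\chi)$ consist of the members $v_i=\sum_mA_mz_m^i$ of $\mathcal V_n(\chi)$ with $\min_m|A_m|\ge e^{an}$.

**Theorem 3.** Fix $k$ and $\sigma$.

(i) Let $2\bar R<C$. There is a randomized estimator, depending only on $k,\bar R,\sigma$ and $\mathcal G$, with the following property. For every $a>0$ and every generic $\chi$ of degree $k$ with distinct poles and $R(\chi)\le\bar R$, both error bounds of Theorem 2(i) hold for large $n$, uniformly over $v\in\mathcal V_n^a(\chi)$ and $g\in\mathcal G$.

(ii) Fix any estimators that do not depend on $\chi$, and let $g=0$. For Lebesgue almost every $\chi$ with $2R(\chi)>C$, there is $a>0$ such that, for every $t$,
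$$\sup_{v\in\mathcal V_n^a(\chi)}\mathbb P\Big(\max_{i\in[n]}|\widehat v_i-v_i|>t\Big)\to1.$$

## V. Examples and limitations

*One pole.* At the noise level $\sigma=0.12$ used in [1], we have $C\ge-\frac12\log(2\pi e\sigma^2)>0.701$. So $Az^i$ is stably recoverable for every generic $z\in(0.497,1)$.

The value $z=1/2$ fails, because $v_i=2^{n-i}$ is an integer throughout the record. More generally, if $\theta$ is a Pisot number, then $\sum_{i\in[n]}\|\theta^{n-i}\|$ is bounded. The likelihood ratio between this transient and $0$ is then bounded as well. An infinite exceptional set is therefore necessary.

*Polynomials with unbounded coefficients.* On the mesh $x_i=\rho^i$, a polynomial of degree $l$ is a constant plus a transient with poles $\rho,\dots,\rho^l$. For generic $\rho$, Theorem 2 shows that it can be fitted stably with no bound on its derivatives exactly when the mesh has more than $l(l+1)/(2C)$ points per unit of $\log(1/x)$. As in Definition 1, the mesh must continue until the nonconstant part is small.

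*Limitations.* The proof gives no test for membership in $E$. The constants $c$ and $K_0$, and hence the exponent of the running time, are not effective. The choice $\bar L=\lfloor\log^2n\rfloor$ avoids $K_0$ at quasi-polynomial cost. For unknown poles we claim no running time, and we leave the case $2R=C$ open.

## Appendix A. Proof of Proposition 1

We prove (i) by induction on $\dim V$, the zero space being trivial. A nonzero $T$-invariant subspace of $V$ corresponds to a divisor of $\chi$, so it again satisfies the hypotheses.

Let $\gamma$ be the density of $X$. In mutual informations, $Y$ is generated from $x=X$. Put $I_N=I(X;Y_{[0,N)})$. We have $X=W_0+T^{-1}X'$, where $X'$ is a copy of $X$ independent of $W_0$. Comparing differential entropies gives
$$I(W_0;X)=\log|\det T|=R.\tag{A.1}$$
Also, if $T^Nh$ lies in a fixed bounded set, then
$$\sum_{0\le j<N}|h_j|=O(1).\tag{A.2}$$

**Step 1: the first $N$ samples carry at most $RN+O(1)$ nats.** Their density is $q(y)=\int\prod_{j<N}p(y_j-x_j)\gamma(x)\,dx$. Restrict the integral to $x=X+h$, with $T^Nh$ in the unit ball. By (A.2),
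$$q(Y)\ge c\,e^{-RN-K|X|^2}\prod_{j<N}p(\eta_j).$$
Taking logarithms and expectations gives $I_N\le RN+O(1)$.

**Step 2: a distant block carries almost $CN$ nats.** Fix $0<\epsilon<C-R$. Choose a Fejér mean $p_1$ of $p$ with $p\le e^\epsilon p_1$, and let $B$ be its degree. Expanding $p_1$ in its Fourier series bounds the density of $Y_{[N',N'+N)}$ by
$$e^{\epsilon N}\Big(1+\sum_{P\ne0}\exp\big(-2\pi^2\operatorname{Var}\,(T^{N'}P(T)X)_0\big)\Big).$$
Here $P$ runs over the integer polynomials of degree less than $N$ with coefficients bounded by $B$.

Let $\theta=1/z_1$. The functional $x\mapsto(T^{N'}P(T)x)_0$ takes the value $\theta^{N'}P(\theta)$ at the complex eigenvector $(\theta^j)_j$. The variance is therefore at least $c|\theta|^{2N'}|P(\theta)|^2$. By Lemma 1(a), it exceeds $e^N$ for large $N$ if $N'=K_1N$ with a large fixed integer $K_1$.

There are at most $(2B+1)^N$ terms, so the density is at most $2e^{\epsilon N}$. The noise has differential entropy $-C$ per sample. Hence
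$$I(X;Y_{[N',N'+N)})\ge(C-\epsilon)N-\log2.$$

**Step 3: the tail $\sigma$-field of $Y$ is nontrivial.** Conditioning on $W_0,\dots,W_{t-1}$ and subtracting their contribution delays the model by $t$ steps. The chain rule therefore gives
$$I(X;Y_{[N',N'+N)})=I_N+\sum_{s=1}^{N'}I(W_0;Y_{[s,s+N)}).$$
The numbers $I(W_0;Y_{\ge s})$ are nonincreasing in $s$ and at most $R$. Steps 1 and 2 imply
$$\lim_{s\to\infty}I(W_0;Y_{\ge s})\ge(C-R-\epsilon)/K_1>0.\tag{A.3}$$

Let $r_w$ be the conditional density of $X$ given $W_0=w$, divided by $\gamma$. It is bounded, because conditioning lowers the covariance by the identity matrix. With $\varphi(u)=u\log u-u+1\ge0$,
$$I(W_0;Y_{\ge s})=\int\mathbb E\,\varphi\big(\mathbb E[r_w(X)\mid Y_{\ge s}]\big)\,\mathbb P(W_0\in dw).$$
If the tail were trivial, the integrand would tend to zero by backward martingale convergence. By Jensen's inequality it is dominated by $\mathbb E\varphi(r_w(X))$, whose integral is $R$ by (A.1). Dominated convergence would then contradict (A.3).

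**Step 4: the translations unseen by the tail form a proper subspace.** For a tail event $A\subset\mathbb T^{\mathbb N_0}$, let $\phi_A(x)$ be its probability when the signal is $x$. This is a Borel function, with values in $\{0,1\}$ by Kolmogorov's law. Define
$$\Lambda=\{h\in V:\ \phi_A(\cdot+h)=\phi_A\text{ almost everywhere, for every tail event }A\}.$$
Translation is continuous in $L^1_{\rm loc}$, so $\Lambda$ is a closed subgroup. If $\Lambda=V$, every $\phi_A$ is almost everywhere constant, contrary to Step 3. Thus $\Lambda\ne V$.

Taking preimages under the one-sided shift maps the tail $\sigma$-field onto itself. So $\phi\mapsto\phi\circ T$ maps the family $\{\phi_A\}$ onto itself, and $T\Lambda=\Lambda$.

The identity component $\Lambda_0$ of $\Lambda$ is a $T$-invariant subspace and is open in $\Lambda$. For $h\in\Lambda$ we have $T^{-s}h\to0$. Hence $T^{-s}h\in\Lambda_0$ for large $s$, and so $h\in\Lambda_0$. Thus $\Lambda$ is a proper invariant subspace.

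**Step 5: recovery.** By Lindelöf's theorem, countably many events $A_1,A_2,\dots$ already define $\Lambda$. The map
$$G(x)=\big(\phi_{A_\nu}(x+\cdot)\big)_\nu\in L^1(\gamma)^{\mathbb N}$$
is continuous, and $G(x)=G(x')$ exactly when $x-x'\in\Lambda$. Its restriction to the $\sigma$-compact space $\Lambda^\perp$ is injective, so it has a Borel inverse on its image.

Fix any $x$. For each $h\in V$, the sequence $Y+h$ is an observation of $x+h$, so $\mathbf 1_{A_\nu}(Y+h)=\phi_{A_\nu}(x+h)$ almost surely. By Fubini's theorem, almost surely this holds for all $\nu$ and almost every $h$. Thus $Y$ determines $G(x)$ in a Borel way, and with it the projection of $x$ on $\Lambda^\perp$. Subtract this projection from the data and apply the induction hypothesis to $\Lambda$. This proves (i).

Finally, the chain rule gives
$$I_{N+1}\ge I(W_0;Y_{[0,N]})+I(X;Y_{[1,N]}\mid W_0)=I(W_0;Y_{[0,N]})+I_N.$$
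By (i) and (A.1), $I(W_0;Y_{[0,N]})$ increases to $I(W_0;Y)=R$. Together with Step 1, this proves (ii). ∎

## Appendix B. Proof of Lemma 2

Reverse time by setting $x_j=u_{L-j}$. The condition $|u|_L\le2$ then confines $x$ to a fixed bounded subset of $V$.

Tile $V$ by the images under $T^{-L}$ of the unit lattice cubes. Let $\mathcal X$ contain one point from each tile that meets this subset. Restrict $\omega$ to multiples of $1/L$. By (A.2), moving $(x,\omega)$ to this net changes each $\mathcal L_J(x+\omega)$ and $\sum_j\|x_j+\omega\|^2$ by $O(1)$.

Choose $\epsilon\in(0,1)$ such that $p_\epsilon=(1-\epsilon)p+\epsilon$ has capacity greater than $R$. Let $J$ keep each index in $[0,L)$ independently with probability $1-\epsilon$.

**Few candidates fit the samples in $J$.** Fix $\omega$ and put $\mathcal Z=\sum_{x\in\mathcal X}e^{\mathcal L_J(x+\omega)}$. Take $X$ independent of $(J,\eta)$, let $Y=X+\eta$, and let $q_J$ be the density of $Y_J$ given $J$. Each tile has volume $e^{-RL}$. As in Step 1 above,
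$$q_J(Y-\omega)\ge c\,e^{-RL-K|X|^2}\,\mathcal Z\prod_{j\in J}p(\eta_j).$$
Consequently,
$$\mathbb E\log\mathcal Z\le RL+O(1)+\mathbb E\log\frac{q_J(Y-\omega)}{q_J(Y)}-I(X;Y_J\mid J).$$

The expectation on the right is nonpositive by Jensen's inequality. Filling the positions outside $J$ with independent uniform variables gives observations with noise density $p_\epsilon$. Data processing and Proposition 1(ii) therefore yield $I(X;Y_J\mid J)\ge RL-o(L)$. So $\mathbb E\log\mathcal Z\le o(L)$, uniformly in $\omega$.

Changing one pair $(\eta_j,\mathbf 1_{j\in J})$ changes $\log\mathcal Z$ by $O(1)$. Put $a=c_0\epsilon\delta/6$. McDiarmid's inequality gives $\mathbb P(\mathcal Z>e^{aL})\le e^{-cL}$ for large $L$.

**The remaining samples reject the distant candidates.** Let $F_\omega$ be the event that some $x\in\mathcal X$ satisfies
$$\mathcal L_J(x+\omega)\ge-aL,\qquad\mathcal L_{J^c}(x+\omega)\ge-aL,\qquad\sum_{j\in J^c}\|x_j+\omega\|^2\ge\epsilon\delta L/2.\tag{B.1}$$
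Condition on $J$ and the noise in $J$. If $\mathcal Z\le e^{aL}$, at most $e^{2aL}$ points satisfy the first inequality. By (III.1) and Markov's inequality, a point satisfying the third satisfies the second with probability at most $e^{aL/2-3aL}$. Hence
$$\mathbb P\Big(\bigcup_\omega F_\omega\Big)\le L\big(e^{-cL}+e^{-aL/2}\big).\tag{B.2}$$

**Removing the split.** Suppose the noise is such that some admissible $(x,\omega)$ has $\sum_j\|x_j+\omega\|^2\ge\delta L$ and log-likelihood ratio at least $-aL/2$. Fix one such pair, move it to the net, and only then draw $J$.

The first two sums in (B.1) have conditional means at least $-aL/2-O(1)$. The third has conditional mean at least $\epsilon\delta L-O(1)$. All three have variance $O(L)$. By Chebyshev's inequality, (B.1) holds with conditional probability at least $1/2$ for large $L$. The probability of such a noise vector is therefore at most twice the bound in (B.2). ∎

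## Appendix C. Proof of Lemma 1

We use the following covering fact. If $D_N\subset\mathbb R$ has $O(e^{aN})$ elements, then the points within $e^{-bN}$ of $D_N$ for infinitely many $N$ form a set of Hausdorff dimension at most $a/b$. The set $E$ is the union, over $d$ and $B$, of the exceptional sets found below.

**Part (a).** Let $D_N$ be the set of moduli of the roots of the polynomials in question. It has at most $N(2B+1)^N$ elements. For $|z|$ outside a set of dimension zero, there is therefore $b$ with $\operatorname{dist}(|z|,D_N)\ge e^{-bN}$ for all large $N$.

The polynomial $\widetilde P(w)=w^{\deg P}P(1/w)$ belongs to the same family, and $|P(1/z)|\ge|\widetilde P(z)|$. It satisfies $|\widetilde P(0)|\ge1$ and $|\widetilde P(w)|\le B/(1-|w|)$ in the unit disc.

Fix $r\in(|z|,1)$. By Jensen's formula, $\widetilde P$ has $O(1)$ zeros in $|w|<r$. Divide it by the corresponding Blaschke factors for this disc. The quotient has no zeros there, is bounded by $B/(1-r)$, and has modulus at least 1 at the origin. Harnack's inequality bounds its modulus at $z$ from below by a positive constant. Each Blaschke factor has modulus at least $e^{-bN}/2$ at $z$, and (a) follows.

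**Part (b).** We first count the vectors obtained by rounding $(u_1,\dots,u_{N+d})$ to the nearest integers, for $u$ as in the hypothesis.

Let $B_1=(1+dB)^2$ and $\tau=1/(2B_1+2)$. The difference of two such sequences is annihilated by a product of two members of $\mathcal Q$. Its $i$th term is therefore at most $B_1$ times the largest of the next $2d$ terms, in absolute value.

Call $i\in[N-2d]$ *good* for $u$ if $\|u_j\|<\tau$ for $i\le j\le i+2d$. At most $\delta'N$ of these indices are not good, where $\delta'=(2d+1)\delta/\tau^2$.

Suppose that two roundings agree at $i+1,\dots,i+2d$. Then they differ at $i$ by at most $B_1+1$. If $i$ is good for both sequences, they differ there by less than $2\tau B_1+2\tau=1$, so they agree.

The last $3d$ entries have $O(1)$ possible roundings. Specify the indices that are not good, and proceed backwards. The number of roundings is at most
$$K\sum_{j\le\delta'N}\binom Nj(2B_1+3)^j.$$
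For each $\nu\in\mathbb N$, choose $\delta=\delta_\nu$ so that this is $O(e^{N/\nu})$.

For each rounding, fix one sequence $u'$ producing it and one $Q\in\mathcal Q$ annihilating $u'$. If $u$ has the same rounding, then $Q(S)u=Q(S)(u-u')$ is bounded by $1+dB$ on $[N]$.

The roots of the selected polynomials have $O(e^{N/\nu})$ moduli. Let $E_\nu$ be the set of points within $e^{-N/\sqrt\nu}$ of these moduli for infinitely many $N$. It has dimension at most $1/\sqrt\nu$, so $\limsup_\nu E_\nu$ has dimension zero.

If the moduli of the points of $Z$ avoid this last set, then they avoid $E_\nu$ for all large $\nu$. For such $\nu$ and large $N$, every root $\zeta$ of a selected $Q$ satisfies
$$|1-z/\zeta|\ge\frac{|z-\zeta|}{1+|z-\zeta|}\ge\tfrac12e^{-N/\sqrt\nu}\qquad(z\in Z).$$
Since $Q(0)=1$, we get $|Q(z)|\ge2^{-d}e^{-dN/\sqrt\nu}$. Taking $\nu>(d/\epsilon)^2$ large enough proves (b). ∎

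## Appendix D. Proof of Lemma 3

By enlarging $K$, we may assume that $t$ is large. Put $s=c_1\log t$, where $c_1>0$ is a small constant. The windows of Algorithm 1 are deterministic. Consider the event that Theorem 1, for $\chi_*$, holds on every window whose right end $r$ exceeds $s$. It fails with probability at most
$$\sum_{L>s}e^{-cL}+ne^{-c\bar L},$$
which has the required form when $K_0=3/c$.

On this event, each step with $r>s$ preserves the inequality $|\widehat v-v|_r\le1$, which holds initially. To see this, let $(v',\omega)$ be the selected pair and put $u=v'-v$, so that $|u|_r\le2$. Let $u^*\in\mathcal V(\chi_*)$ agree with $u$ at $r+1,\dots,r+d$. Running both recurrences backwards gives, throughout the window,
$$|u_i-u_i^*|\le e^{O(L)-\log^3n}=o(1).$$
Also, $g(i/n)=g(r/n)+o(1)$ there, uniformly over $\mathcal G$.

The pair $(v,g(r/n))$ is feasible. Comparing the two values of the objective shows that, on the window,
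$$\mathcal L\big(u^*+\omega-g(r/n)\big)\ge-1-o(1)L>-cL.$$
With $r'=r-\lceil L/2\rceil$, Theorem 1 gives $|u^*|_{r'}\le1/2$. Hence $|u|_{r'}\le1$, as claimed.

Now consider the first value $r\le s$. The final error is the error at that moment plus at most $s$ further increments. Each of these sequences $u$ is a difference of members of $\mathcal F$, and satisfies $|u|_{r''}\le1$ for some $0\le r''\le s$. Its recurrence is close to $\chi_*$, so $|u|_0\le e^{Ks}$ and $|u_i|\le K\varrho^i|u|_0$ for $i\ge1$. The final error is thus at most $K(s+1)e^{Ks}\varrho^i$. This is at most $t\varrho^i$ if $c_1$ is small enough. ∎

## Appendix E. Proof of Theorem 3(i)

Let $\mathcal P$ be the compact set of real monic polynomials $\chi'$ of degree $k$ with roots in the closed unit disc and $|\chi'(0)|\ge e^{-\bar R}$. Put $\tau_n=e^{-\log^4n}$. For $\chi_0\in\mathcal P$, let $\mathcal F(\chi_0)$ consist of the sequences that are bounded by 1 after time $n$ and annihilated by a member of $\mathcal P$ within $\tau_n$ of $\chi_0$. We use Algorithm 1 with $d=2k$ and $\bar L=\lfloor\log^2n\rfloor$.

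Suppose $\chi_0$ is within $\tau_n$ of $\chi$. Then $v\in\mathcal F(\chi_0)$, and differences of members of $\mathcal F(\chi_0)$ are annihilated by polynomials within $O(\tau_n)$ of $\chi^2$. Since $\chi^2$ is generic and $R(\chi^2)=2R<C$, Lemma 3 applies. Its event does not depend on $\mathcal F$, so $\chi_0$ may depend on the data.

It therefore suffices to find such a $\chi_0$ with probability $1-O(n^{-2})$. The bound for $\widehat g$ then follows as in Theorem 2.

**A list of candidates.** Choose $\epsilon\in(0,1)$ with $C(p_\epsilon)>2\bar R$, where $p_\epsilon=(1-\epsilon)p+\epsilon$. Replace each sample, independently with probability $\epsilon$, by a uniform variable. Let $H$ be the set of replaced positions. The resulting data $\widetilde y$ follow (II.1) with noise density $p_\epsilon$.

Run steps 1–2 of Algorithm 1 on $\widetilde y$, with $p_\epsilon$ in place of $p$, for each $\chi_0$ in a $\tau_n$-net of $\mathcal P$ of size $O(\tau_n^{-k})$. The class $\mathcal G$ is bounded and equicontinuous, so it has a uniform $o(1)$-net with at most $n$ elements. Pair each output $v'$ with each $g'$ in this net. This gives $e^{o(n)}$ pairs, with errors
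$$w_i=v'_i-v_i+g'(i/n)-g(i/n).$$
By Lemma 3, with probability $1-O(n^{-2})$ one pair has $\sum_{i\in[n]}\|w_i\|=o(n)$.

**Selection.** Choose the pair with the largest likelihood on the original samples in $H$. On the preceding event it satisfies $\mathcal L_H(w)\ge-o(n)$.

Given $\widetilde y$, the list is fixed and the positions remain independent. Each lies in $H$ with probability at least $\epsilon/\max p_\epsilon$, and in that case its original noise still has density $p$. By (III.1),
$$\mathbb E\big[e^{\mathcal L_H(w)/2}\mid\widetilde y\big]\le\exp\Big(-c\sum_{i\in[n]}\|w_i\|^2\Big).$$
Markov's inequality and a union bound show that the selected pair has $\sum_{i\in[n]}\|w_i\|^2=o(n)$, with probability $1-O(n^{-2})$.

**Identifying the poles.** Let $\chi'\in\mathcal P$ annihilate the selected $v'$, and put $u=(S-1)(v'-v)$. The increments of $g$ and $g'$ along the grid tend to zero, so $\sum_{i\in[n]}\|u_i\|^2=o(n)$. The sequence $u$ is annihilated by $\chi\chi'$ and is bounded by 4 after time $n$.

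Lemma 1(b) gives $Q$ with $Q(S)u=O(1)$ on $[n]$ and $|Q(z_m)|\ge e^{-an/2}$. Applying $\chi'(S)$ removes $v'$ and leaves
$$\sum_{m=1}^kA_m\,\chi'(z_m)\,Q(z_m)(z_m-1)\,z_m^i=O(1),\qquad i\in[k].$$
Inverting this fixed Vandermonde system gives $|\chi'(z_m)|\lesssim e^{-an/2}$ for all $m$. The polynomial $\chi'-\chi$ has degree less than $k$, so its coefficients are $O(e^{-an/2})$. For large $n$ we may take $\chi_0=\chi'$. ∎

## Appendix F. Proofs of Theorems 2(ii) and 3(ii)

Both rest on the standard information-density converse [14], in the following form. Say that an estimator *succeeds* at $v$ if $\max_{i\in[n]}|\widehat v_i-v_i|\le t$.

Let $g=0$ and $N\le n$. Let $\mathcal W$ be a finite set of sequences whose pairwise maximum distances on $[n]$ exceed $2t$. Suppose that $\sum_{N<i\le n}|v_i-v_i^0|=O(1)$ for a fixed $v^0$ and all $v\in\mathcal W$. Then, for every $s$,
$$\frac1{|\mathcal W|}\sum_{v\in\mathcal W}\mathbb P_v(\text{success at }v)\le\mathbb P\Big(\sum_{i\in[N]}\log p(\eta_i)>s\Big)+\frac{Ke^s}{|\mathcal W|}.\tag{F.1}$$
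Indeed, let $\mathbb Q$ make the first $N$ samples uniform and generate the others from $v^0$. Outside the event on the right of (F.1), $d\mathbb P_v/d\mathbb Q\le Ke^s$. The success events are disjoint, so their $\mathbb Q$-probabilities sum to at most 1.

**Known poles.** The set $\mathcal V_n(\chi)=S^{-n}\mathcal V_0(\chi)$ has volume $\asymp e^{Rn}$ in the coordinates $(v_1,\dots,v_k)$. A maximal subset $\mathcal W$ that is $3t$-separated in these coordinates has $|\mathcal W|\gtrsim e^{Rn}t^{-k}$.

Apply (F.1) with $N=n$. The variables $\log p(\eta_i)$ are bounded and nonconstant, with mean $C$.

- If $R=C$, take $s=Cn-n^{1/4}$. By the central limit theorem, the right side tends to $1/2$.
- If $R>C$ and $t=e^{an}$, take $s=(C+\epsilon)n$ with $0<\epsilon<R-C-ka$. The right side tends to $0$. ∎

**Unknown poles.** Write $v_i(\vartheta)=e^{an}\sum_mb_mz_m^i$. Here $\vartheta\in\mathbb R^{2k}$ lists the real coordinates of the pairs $(b_m,z_m)$, with conjugate pairs counted once.

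Near any $\chi$ with distinct poles and $2R>C$, choose a small open box $U$ and numbers $\rho_m<1$, equal for conjugate poles, such that:

- $|b_m|\ge1$ on $U$, and $\sup_U|z_m|<\rho_m$;
- $2\sum_m\log(1/\rho_m)>C$;
- the map $\vartheta\mapsto(\sum_mb_mz_m^i)_{i\in[2k]}$ is bi-Lipschitz on $U$.

The last property can be arranged because the Jacobian is, up to nonzero column factors, a nonsingular confluent Vandermonde matrix. Take $0<a<\min_m\log(1/\rho_m)$. For large $n$, each $v(\vartheta)$ then lies in the class $\mathcal V_n^a$ of its own poles.

Let $N=\lfloor\sqrt n\rfloor$. Let $\mathcal D$ be the grid of displacements, of mesh $Kte^{-an}$, whose coordinates belonging to the $m$th pole are at most $e^{-an}\rho_m^{-N}$ in absolute value. Then
$$|\mathcal D|\gtrsim t^{-2k}\prod_m\rho_m^{-2N}.$$

Suppose that $\vartheta+\mathcal D\subset U$. For large $K$, the sequences $v(\vartheta+h)$ with $h\in\mathcal D$ are more than $2t$ apart. By the mean value theorem,
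$$\sum_{i>N}|v_i(\vartheta+h)-v_i(\vartheta)|\lesssim\sum_m\rho_m^{-N}\sum_{i>N}i\,\big(\sup_U|z_m|\big)^{i-1}=O(1).$$
By (F.1) and Hoeffding's inequality, their average success probability is $O(e^{-c\sqrt n})$.

Now integrate over $\vartheta$. The displacements are exponentially small in $n$, and so is the volume lost at the boundary of $U$. The integral of the success probability over $U$ is therefore $O(e^{-c\sqrt n})$, which is summable in $n$. So for almost every $\vartheta\in U$ and every integer $t\ge1$, the success probability tends to zero.

Countably many such boxes cover all polynomials with distinct poles and $2R>C$. The map from poles to coefficients is a local diffeomorphism there, and polynomials with repeated poles form a null set. This proves Theorem 3(ii). ∎
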